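# PREDICTING EQUILIBRIA OF GAUSSIAN AFFINE GAMES FROM PURE LABELS: A THRESHOLD AT $n^2k$, UP TO LOGARITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Amortized solvers learn to predict equilibria from solved instances. We determine, up to logarithmic factors, how many pure-equilibrium labels this takes for $n\times n$ bimatrix games whose payoffs are affine in $k$ random parameters, with independent Gaussian coefficients and $\log^4n\le k\le n^2$. Suppose a learner sees all pure equilibria of at most $n^2k/\log^7n$ instances and then proposes $n^{2-\eta}$ mixed profiles for a new one, with $\eta>0$ fixed. We prove that, with high probability, no proposal has Nash gap below $1-o(1)$ times that of uniform play. Both budgets are nearly tight. With $n^2$ proposals one can enumerate the pure profiles. With $n^2k\log^2n$ labels, an inefficient learner finds an exact equilibrium on almost every instance that has a pure one. For pure proposals we also prove a lower bound under arbitrary training, in terms of the information stored in the model. It implies that a flow which stores at most $n^{2-\eta}k$ bits and ends near pure profiles has a larger gap than its projected starting noise.

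## 1 INTRODUCTION

Anonymous (2027) solve parametric variational inequalities by fitting a conditional flow to solver-generated labels and keeping the best of $M$ samples. They bound the Wasserstein error and the gap through a learning error that includes an $N^{-1/2}$ term, where $N$ is the sample size. The dependence on problem size is left in the constants and the approximation error.

Their largest game benchmark has $n=50$ actions, payoffs affine in $k=16$ parameters, and labels that are mostly near-pure. On it they observe that the mean gap *rises* as the flow is integrated (their Appendix D.5). They record this as a limitation of their model and labeling pipeline.

We ask how much a better analysis, architecture or learner could gain on such families. For Gaussian coefficients and pure labels, no learner gains anything at leading order over uniform play until $N$ is about $n^2k$. Below that point, reproducing the sparsity of the labels is harmful.

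The main difficulty is that the learner may output mixed strategies, which can pool weak information about many payoff entries. We show that the labels can be simulated by two rounds of questions, each about a single cell of the game and each rarely answered positively. The posterior is then a product of Gaussians restricted to convex sets. Optimal transport couples the true games to games independent of the data, and the coupling error is too small for any candidate to exploit.

**Contributions.** In the Gaussian model of Section 3:

(i) We prove a gap lower bound, with the sharp leading constant, for every learner trained on at most $n^2k/\log^7n$ pure-equilibrium labels. It allows arbitrary mixed outputs and best-of-$n^{2-\eta}$ selection.

(ii) For pure outputs, we prove a tradeoff between stored information and the number of candidates. It holds for every solver and training method, and it yields a Wasserstein lower bound.

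(iii) We show that $n^2k\log^2n$ labels suffice on instances that have a pure equilibrium, if computation is unrestricted.

## 2 Related Work

**Learning equilibria from examples.** Duan et al. (2023) prove generalization upper bounds for equilibrium predictors that are trained on payoff matrices. Barbara et al. (2026) give optimal rates for estimating the set of payoffs compatible with observed equilibrium play. Our learner sees no payoff matrix and must predict play in a new game.

Joshi et al. (2025) study learning from demonstrations when several answers are correct. They show that likelihood maximization can fail, and they give a weighting rule whose mistake bound is logarithmic in the size of a finite reward class. Our upper bound applies their rule in the leave-one-out manner of Haussler et al. (1994). The lower bounds are our main contribution.

**Lower bounds for equilibria and amortization.** Göös & Rubinstein (2018) prove an $n^{2-o(1)}$ communication bound for approximate equilibria in the worst case. Ben Daniel (2026) studies lists of profiles that work for every bounded game. Pan et al. (2026) study memory in semi-amortized parametric optimization through covering arguments. These results concern other access models. We know of no earlier label-complexity threshold for random parametric games.

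**Random games and information methods.** A large game with independent continuous payoffs has a pure equilibrium with probability tending to $1-1/e$ (Goldberg et al., 1968). In the Gaussian case it has one with supports of size two with high probability (Bárány et al., 2007). Comparing a learner with an independent copy of the truth is standard in information-theoretic generalization bounds (Xu & Raginsky, 2017). Our use of product posteriors is a version of the rectangle property from communication complexity.

## 3 Problem Setup

**Affine game families.** For $w\in\mathbb R^k$, put $z=(1,w)/\sqrt{k+1}$. Each *cell* $c=(i,j)\in[n]^2$ has coefficients $\theta_c=(a_c,b_c)\in\mathbb R^{2k+2}$ and payoffs
$$A_c(w)=\langle a_c,z\rangle,\qquad B_c(w)=\langle b_c,z\rangle .$$
Up to scaling, this is the family in Section 5.3 of Anonymous (2027). Write $\Theta=(\theta_c)_c$. The Nash gap of a profile $(p,q)\in\Delta_n\times\Delta_n$ is
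$$\mathrm{Gap}(p,q)=\max_i(Aq)_i+\max_j(B^\top p)_j-p^\top(A+B)q. \tag{1}$$
It equals the gap function of the associated variational inequality. We identify pure profiles with cells.

**Labels and learners.** Let $\Lambda(w)$ list all pure equilibria of instance $w$, with their payoffs rounded down to multiples of $n^{-10}$. The list may be empty. From it one can simulate a solver that returns a random pure equilibrium, or one of highest rounded welfare. The number $N$ counts all attempted instances.

A *learner* maps its training data, a test parameter and private randomness to $M$ candidate profiles. It has no computational limits. The best candidate may then be selected using the true gap.

**Notation.** We write $\ell=\log n$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The letter $C$ denotes absolute constants, and asymptotics are as $n\to\infty$.

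## 4 Theoretical Analysis

We use three conditions. *Proofs are in Appendix A.*

- **G1 Gaussian coefficients.** The entries of $\Theta$ are independent $N(0,1)$ variables.
- **G2 Parameters.** The training parameters $w_1,\dots,w_N$ and the test parameter $w$ are i.i.d. and independent of $\Theta$. Their coordinates are i.i.d., either standard Gaussian or uniform on $[-\sqrt3,\sqrt3]$.
- **G3 Range.** $\ell^4\le k\le n^2$, and $n$ is sufficiently large.

Probabilities are over $\Theta$, the parameters and the learner. We do not assume that the label distribution is Lipschitz in $w$ (condition A3 of Anonymous, 2027).

### 4.1 Stationarity Lower Bound

Let $g_n=2\sqrt{2\ell/n}$.

**Theorem 4.1 (Pure labels, arbitrary outputs).** *Assume G1–G3, $N\le n^2k/\ell^7$ and $M\le n^2$. For every learner trained on $(w_t,\Lambda(w_t))_{t\le N}$, the following hold.*

(a) ***Candidate-wise bound.*** *With probability at least $1-C\ell^{-1/8}$, every candidate $(p,q)$ satisfies*
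$$\mathrm{Gap}(p,q)\ \ge\ (1-C\ell^{-1/8})\sqrt{2\ell}\,\big(|p|+|q|\big)-2\sqrt{\log M}\,|p||q|. \tag{2}$$

(b) ***Uniform play is asymptotically optimal.*** *If $M\le n^{2-\eta}$ for a fixed $\eta>0$, then with probability $1-o(1)$ every candidate has gap at least $(1-o(1))g_n$. The uniform profile has gap $(1+o(1))g_n$ with probability $1-o(1)$.*

Inequality (2) penalizes sparsity. If $M=n^{o(1)}$, a candidate with at most $s$ actions per player has gap at least $(1-o(1))\sqrt{n/s}\,g_n$. The exponent $2$ in (b) is optimal, since $n^2$ candidates can cover every cell.

### 4.2 Lower Bound under Arbitrary Training

Now let the trained model $\mathsf M$ be any random object such that $w$ is independent of $(\Theta,\mathsf M)$. Let $I$ be the mutual information between $\Theta$ and $\mathsf M$, in nats. Two cases are of particular interest:

- If $\mathsf M$ is stored in $b$ bits, then $I\le b$, even if training had full access to the payoffs.
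- If $\mathsf M$ is computed from $N$ instances with labels of $b$ bits each, then $I\le Nb$. The labels may be mixed and may come from any solver.

**Theorem 4.2 (Arbitrary training, pure outputs).** *Assume G1–G3. Let $M$ cells be chosen from $\mathsf M$, $w$ and independent randomness.*

(a) ***Exact equilibria.*** *The probability that one of them is an equilibrium is at most*
$$C\Big(\frac{\ell^3M}{n^2}+\frac{\ell^5I}{n^2k}\Big).$$

(b) ***Gap.*** *If $M+I/k\le n^\beta$ for a fixed $\beta\in(0,2)$, then with probability $1-o(1)$ all of them have gap at least $(2\sqrt2-2\sqrt\beta-o(1))\sqrt\ell$.*

(c) ***Wasserstein error.*** *Suppose $I=o(n^2k/\ell^5)$. Let $\hat\mu_w$ be any distribution on $\mathbb R^{2n}$ determined by $(\mathsf M,w)$, and let $\mu_w$ be any distribution on the pure equilibria of instance $w$. Then*
$$\mathbb E\big[\mathbb W_2^2(\hat\mu_w,\mu_w)\ \big|\ \Lambda(w)\neq\emptyset\big]\ge\tfrac12-o(1).$$

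For pure target distributions, part (c) limits every possible strengthening of the Wasserstein guarantee of Anonymous (2027). The error cannot vanish unless the data and the network each carry about $n^2k$ bits.

### 4.3 Matching Upper Bound

**Theorem 4.3.** *Fix any $\Theta$ and any distribution of $w$. Suppose each training instance is labeled with one pure equilibrium whenever one exists, by any rule that depends on $\Theta$, the instance and fresh randomness. There is a learner, independent of $\Theta$ and of the rule, that outputs one cell $\hat c$ with*
$$\mathbb P\big(\Lambda(w)\ne\emptyset\text{ and }\hat c\text{ is not an equilibrium}\big)\le\frac{2n^2(k+1)\log_2\!\big(2(N+1)n^3+1\big)}{N+1}.$$
*Under G1–G3 with $N=\lceil n^2k\ell^2\rceil$, it is therefore exact with probability $1-O(1/\ell)$, conditional on $\Lambda(w)\neq\emptyset$.*

On instances that have a pure equilibrium, the best achievable success probability thus moves from $o(1)$ to $1-o(1)$ within a polylogarithmic window around $n^2k$. The information requirement in Theorem 4.2(a) is also tight up to logarithms. The learner is not computationally efficient.

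## 5 Consequences for the Bimatrix Benchmark

**Corollary 5.1 (The flow increases the gap).** *Assume G1–G3 and $I\le n^{2-\eta}k$ for a fixed $\eta>0$. Let a sampler start from $X_0\sim N(0,I_{2n})$. Suppose that, with probability $1-o(1)$, its output profile is within $\ell_1$-distance $o(1)$ of a pure profile. Then, with probability $1-o(1)$, the output has gap $\Omega_\eta(\sqrt\ell)$, while the Euclidean projection of $X_0$ onto $\Delta_n\times\Delta_n$ has gap $o(\sqrt\ell)$.*

This gives a mechanism for the increase reported by Anonymous (2027). A flow can learn that the labels are pure long before it can learn which cell is correct.

Their large benchmark has $n^2k=40{,}000$ and a dataset of 30,000 rows. Its mean gap improves sharply in the equal-time setting, where $M\approx3200$ exceeds $n^2=2500$. Both facts agree qualitatively with our thresholds. They do not test the theorems: our results are asymptotic, and the source does not state the distribution of its base matrices. We ran no experiments.

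## 6 Conclusion

For Gaussian affine games with pure labels, the cost of learning is $n^2k$ labels up to logarithms. Below this threshold, neither mixed outputs nor selection among $n^{2-\eta}$ candidates improves on uniform play at leading order.

**Future work.** We do not treat mixed labels and mixed outputs together. Theorem 4.1 does not cover a solver such as Mirror-Prox, whose labels can be mixed and depend on the whole game. Theorem 4.2 covers such solvers, but its gap bound is only for pure outputs. The logarithmic factors are not optimized, and we do not know whether an efficient learner attains the bound of Theorem 4.3.

## A Proofs of Main Theorems

The lemmas used here are proved in Appendix B. Define $\tau>0$ by
$$e^{-\tau^2/2}=1000\,\ell^{3/2}/n,\qquad\text{so that}\qquad\tau=\sqrt{2\ell}\,\big(1-O(\log\ell/\ell)\big).$$
A *line* is a column of $A$ or a row of $B$. A cell is an equilibrium exactly when it maximizes both of its lines.

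### A.1 Proof of Theorem 4.1

*Proof.* (a). We give the learner the two-round transcript of Appendix B.4. By Lemma B.4(a), at a cost of $O(n^{-3})$ in probability, we may assume that it uses this transcript in place of the labels.

Let $\mathcal F_0$ be generated by $w_1,\dots,w_N,w$ and the learner's randomness. Let $\mathcal F_1$ and $\mathcal F_2$ add the first and second rounds. The candidates are $\mathcal F_2$-measurable.

Lemma B.5 supplies a standard Gaussian $\Theta'$ independent of $\mathcal F_2$. Let $A',B'$ be its payoff matrices at $w$, and put $R=A-A'$. Then $\mathbb E\|R\|_{\max}\le C\ell^{-1/4}$.

*Step 1: splitting the error.* Put $\hat A=\mathbb E[A\mid\mathcal F_2]$ and write $R=X_1+X_2+X_3$, where
$$X_1=\mathbb E[A\mid\mathcal F_1],\qquad X_2=\hat A-X_1,\qquad X_3=R-\hat A.$$
Since $\mathbb E[A'\mid\mathcal F_2]=0$, we have $X_1=\mathbb E[R\mid\mathcal F_1]$ and $\hat A=\mathbb E[R\mid\mathcal F_2]$. Jensen's inequality gives $\mathbb E\|X_r\|_{\max}\le C\ell^{-1/4}$ for $r=1,2,3$.

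Given $\mathcal F_{r-1}$, the entries of $X_r$ are centered and independent. For $r=1,2$, Lemma B.4(b) shows that the cells are independent given $\mathcal F_{r-1}$, and that entry $c$ depends only on $\mathcal F_{r-1}$ and the round-$r$ answers of cell $c$. For $r=3$, independence is part of Lemma B.5.

Apply Lemma B.3(a) to each $X_r$, and Lemma B.3(b) to $X_3$ and the candidates. Also,
$$\mathbb E\|\hat A\|_{\rm op}\le\mathbb E\|A\|_{\rm op}\le2\sqrt n,$$
because, given $w$, the matrix $A$ is $|z|$ times a standard Gaussian matrix and $\mathbb E|z|^2=1$. By Markov's inequality, with probability at least $1-C\ell^{-1/8}$,
$$|p^\top Rq|\le\ell^{3/8}(|p|+|q|),\qquad\|X_3q\|_\infty\le\ell^{3/8}|q|,\qquad\|\hat A\|_{\rm op}\le\ell^{1/8}\sqrt n \tag{3}$$
for all candidates $(p,q)$. The same argument applies to $B^\top$, with $p$ and $q$ exchanged. By Lemma B.1(a), we may also assume $\big||z|^2-1\big|\le1/\ell$.

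*Step 2: best responses.* For a candidate $(p,q)$, let
$$Q=\{i:|(\hat Aq)_i|\le2\ell^{1/8}|q|\}.$$
This set is $\mathcal F_2$-measurable, and it has at least $3n/4$ elements when the last bound in (3) holds. Given $\mathcal F_2$, the variables $(A'q)_i/|q|$ are independent $N(0,|z|^2)$.

By Lemma B.1(b) and a union bound, except with probability $n^{-10}$, every candidate has some $i\in Q$ with $(A'q)_i\ge\tau|q|$. Since $A=A'+\hat A+X_3$,
$$\max_i(Aq)_i\ge(\tau-2\ell^{1/8}-\ell^{3/8})|q|\ge(1-C\ell^{-1/8})\sqrt{2\ell}\,|q|. \tag{4}$$
Symmetrically, $\max_j(B^\top p)_j\ge(1-C\ell^{-1/8})\sqrt{2\ell}\,|p|$.

*Step 3: realized payoffs.* Given $\mathcal F_2$, the variable $p^\top(A'+B')q$ is $N(0,2|z|^2|p|^2|q|^2)$. Put $u=\sqrt{2\log M}+\ell^{3/8}$. Except with probability $Me^{-u^2/2}\le e^{-\ell^{3/4}/2}$, this variable is at most $\sqrt2|z|u|p||q|$ for all candidates. Using (3) and $|p|,|q|\le1$, we obtain
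$$p^\top(A+B)q\le2\sqrt{\log M}\,|p||q|+C\ell^{3/8}(|p|+|q|). \tag{5}$$
Substituting (4), its counterpart and (5) into (1) proves (2).

(b). The right side of (2) is affine in each of $|p|,|q|\in[n^{-1/2},1]$, so its minimum is at a corner of this square.

- At $(1,1)$ it is at least $(2\sqrt2-2\sqrt{2-\eta}-o(1))\sqrt\ell$.
- At the two mixed corners it is $(1-o(1))\sqrt{2\ell}$.
- At $(n^{-1/2},n^{-1/2})$ it is $(1-o(1))g_n$.

The last value is the smallest for large $n$.

For the uniform profile, given $w$, each maximum in (1) is over $n$ independent $N(0,|z|^2/n)$ variables, and the last term is $N(0,2|z|^2/n^2)$. Hence its gap divided by $g_n$ tends to $1$ in probability. □

### A.2 Proof of Theorem 4.2

*Proof.* Apply Lemma B.2(a) to the law of $\Theta$ given $\mathsf M$. This yields a standard Gaussian $\Theta'$, independent of $\mathsf M$, with $\mathbb E|\Theta-\Theta'|^2\le2I$. The test parameter and the sampling randomness remain independent of $(\Theta,\Theta',\mathsf M)$.

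Call a cell *exceptional* if $|\theta_c-\theta'_c|^2>k/\ell^2$. The expected number of exceptional cells is at most $2I\ell^2/k$. Fix $0\le t\le5\sqrt\ell$.

The exceptional set does not depend on $w$. By Lemma B.1(c), some exceptional cell has $A_c+B_c\ge t$ with probability at most
$$C(I\ell^2/k)e^{-t^2/4}+O(n^{-10}).$$

For the other cells, apply Lemma B.1(a) with $u=5\sqrt\ell$ and take a union bound. Except with probability $O(n^{-10})$, all of them satisfy
$$|A_c+B_c-A'_c-B'_c|\le9/\sqrt\ell .$$
The candidates are independent of $\Theta'$. When $|z|^2\le1+1/\ell$, each candidate therefore has $A'_c+B'_c\ge t-9/\sqrt\ell$ with conditional probability at most $Ce^{-t^2/4}$. Combining the two cases,
$$\mathbb P(\text{some candidate has }A_c+B_c\ge t)\le C\big(M+I\ell^2/k\big)e^{-t^2/4}+O(n^{-10}). \tag{6}$$

By Lemma B.1(b), except with probability $O(n^{-10})$, every cell has gap at least $2\tau-A_c-B_c$.

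(a). Take $t=2\tau$ in (6), so that $e^{-t^2/4}=10^6\ell^3/n^2$.

(b). Take $t=2\sqrt{\beta\ell+3\log\ell}$. The right side of (6) is then $O(1/\ell)$.

(c). Draw $\hat x\sim\hat\mu_w$ and round it to a nearest pure profile. By (a) with $M=1$, the result is an equilibrium with probability $o(1)$. Distinct pure profiles are at distance at least $\sqrt2$. If the result is not an equilibrium, $\hat x$ is therefore at distance at least $1/\sqrt2$ from every pure equilibrium. Since $\mathbb P(\Lambda(w)\neq\emptyset)\to1-1/e$, the claim follows. □

### A.3 Proof of Theorem 4.3

*Proof.* Consider $N+1$ parameters. A *pattern* is a sequence of $N+1$ sets of pure equilibria that some $\Theta$ produces on them. It is determined by the signs of at most $H=(N+1)n^3$ linear forms in $D=2n^2(k+1)$ variables. Hence there are at most
$$\sum_{i\le D}2^i\binom Hi\le(2H+1)^D$$
patterns.

We run the rule of Joshi et al. (2025). Give each pattern weight one. In each round, predict a cell $\hat c$ that maximizes the total weight of the patterns declaring it an equilibrium. If a label $c$ arrives, delete the patterns that reject $c$, and double the weights of the remaining patterns that reject $\hat c$. Otherwise, change nothing.

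By the choice of $\hat c$, the weight that accepts $c$ but rejects $\hat c$ is at most the weight that accepts $\hat c$ but rejects $c$. The latter is deleted, so the total weight never increases. The true pattern is never deleted, and its weight doubles at each mistake on a labeled instance. There are therefore at most $D\log_2(2H+1)$ such mistakes.

The learner inserts the test parameter at a uniformly random position among the training parameters. It runs the rule up to that position and returns the prediction. By exchangeability, its error probability is the expected number of mistakes divided by $N+1$. The last assertion follows from $k\le n^2$ and $\mathbb P(\Lambda(w)\neq\emptyset)\to1-1/e$. □

### A.4 Proof of Corollary 5.1

*Proof.* Apply Theorem 4.2(b) to the pure profile nearest in $\ell_1$ to the output. The gap is Lipschitz in $\ell_1$ with constant $3\max(\|A\|_{\max},\|B\|_{\max})$, which is $O(\sqrt\ell)$ with probability $1-o(1)$. This gives the first claim.

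The projection of a standard Gaussian vector $g$ onto $\Delta_n$ has coordinates $p_i=(g_i-\lambda)_+$ for some $\lambda$. For each fixed $r$, the $r$ largest coordinates of $g$ differ by $o(1)$ in probability. Hence $\max_ip_i\le1/r+o(1)$, and $|p|^2\le\max_ip_i\to0$ in probability.

The projected profile is independent of the game. With probability $1-o(1)$, the two maxima in (1) are therefore at most $2\sqrt\ell\,|q|$ and $2\sqrt\ell\,|p|$. The last term is bounded in probability. □

## B Supplementary Technical Lemmas

### B.1 Tail Estimates

Call $\Theta$ *regular* if all distinct vectors $v,v'$ among the $a_c$ and $b_c$ satisfy
$$\Big|\frac{|v|^2}{k+1}-1\Big|\le\frac1\ell,\qquad\frac{|\langle v,v'\rangle|}{k+1}\le\frac1\ell,\qquad|v_0|\le\ell,$$
where $v_0$ is the coordinate that multiplies the constant entry of $z$.

**Lemma B.1.** *Assume G1–G3.*

(a) *For fixed $v$ and $u\ge0$, $\mathbb P_w(|\langle v,z\rangle|>(1+u)|v|/\sqrt k)\le2e^{-u^2/2}$. Hence $\|\langle v,z\rangle\|_{L^m}\le C\sqrt{m/k}\,|v|$ for $m\ge1$. Also, $\big||z|^2-1\big|\le1/\ell$ except with probability $O(n^{-20})$.*

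(b) *If $\big||z|^2-1\big|\le1/\ell$, the maximum of at least $3n/4$ independent $N(0,|z|^2)$ variables is below $\tau$ with probability at most $n^{-12}$. Thus every line of a random instance has maximum at least $\tau$, except with probability $O(n^{-10})$.*

(c) *$\Theta$ is regular except with probability $O(n^{-20})$. For regular $\Theta$, any $r\in\{2,3\}$ distinct coefficient vectors satisfy*
$$\mathbb P_w\big(\langle v_1+\dots+v_r,z\rangle\ge t\big)\le Ce^{-t^2/(2r)}\qquad(0\le t\le5\sqrt\ell).$$

*Proof.* Under either law in G2, each coordinate of $w$ has moment generating function at most $e^{s^2/2}$. Thus $\langle v,z\rangle$ is $v_0/\sqrt{k+1}$ plus a centered sub-Gaussian variable with variance proxy $|v|^2/(k+1)$. This gives the first claims of (a).

By Bernstein's inequality and the Gaussian tail bound, the condition on $|z|$ and each regularity condition fail with probability at most $2e^{-\ell^2/C}$, because $k\ge\ell^4$. A union bound gives regularity.

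For the sum in (c), the shift is at most $r/\ell$ and the variance proxy is at most $r(1+r/\ell)$. Since $t^2\le25\ell$, these corrections change the Chernoff exponent by $O(1)$.

For (b), put $x=\tau/|z|$. Then $x^2\le\tau^2+4$ and $2\le x\le2\sqrt\ell$, so
$$\mathbb P(N(0,1)\ge x)\ge\frac{e^{-x^2/2}}{4x}\ge\frac{16\ell}n .$$
Finally, $(1-16\ell/n)^{3n/4}\le n^{-12}$. □

### B.2 Gaussian Transport

**Lemma B.2.** *Let $\gamma$ be a standard Gaussian measure, and let $(x,x')$ be the coupling of $\pi$ and $\gamma$ that is optimal for quadratic cost.*

(a) $\mathbb E|x-x'|^2\le2\,\mathrm{KL}(\pi\|\gamma)$.

(b) *If $\pi=\gamma(\cdot\mid P)$ for a convex set $P$ with $\gamma(P)=e^{-h}>0$, then $\big\||x-x'|\big\|_{L^m}\le\sqrt{2h}+C\sqrt m$ for $m\ge1$.*

*Proof.* Part (a) is the inequality of Talagrand (1996).

For (b), we use the theorem of Caffarelli (2000): the optimal map $\nabla\varphi$ from $\gamma$ to a measure with log-concave density relative to $\gamma$ is 1-Lipschitz. Since $0\preceq\nabla^2\varphi\preceq\mathrm{Id}$, the map $\mathrm{id}-\nabla\varphi$ is also 1-Lipschitz. Its norm has mean at most $\sqrt{2h}$ by (a), and Gaussian concentration gives the moment bound. □

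Optimal couplings can be chosen measurably in their marginals (Villani, 2009, Corollary 5.22), so the lemma applies to conditional laws.

### B.3 Arrays with Small Independent Entries

**Lemma B.3.** *Let the entries of an $n\times n$ matrix $X$ be independent and centered given $\mathcal F$, with $\mathbb E\|X\|_{\max}\le b$.*

(a) $\displaystyle\mathbb E\sup_{p,q\in\Delta_n}\frac{|p^\top Xq|}{|p|+|q|}\le Cb\sqrt\ell$.

(b) *For $\mathcal F$-measurable $q_1,\dots,q_M\in\Delta_n$ with $M\le n^2$, $\ \mathbb E\max_m\|Xq_m\|_\infty/|q_m|\le Cb\sqrt\ell$.*

*Proof.* Let $\mathcal T$ be an $\mathcal F$-measurable set of matrices and $G$ an independent standard Gaussian matrix. Symmetrization, the contraction principle and the comparison of signs with Gaussians (Vershynin, 2018, Chapter 6) give
$$\mathbb E\Big[\sup_{T\in\mathcal T}|\langle T,X\rangle|\ \Big|\ \mathcal F\Big]\le C\,\mathbb E\big[\|X\|_{\max}\mid\mathcal F\big]\;\mathbb E_G\sup_{T\in\mathcal T}|\langle T,G\rangle| .$$
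It suffices to bound the last factor by $C\sqrt\ell$. In (b), $\mathcal T$ consists of at most $n^3$ matrices of Frobenius norm one, so this is immediate.

For (a), let $K_\rho=\{p\in\Delta_n:|p|\le\rho\}$ and $Z_\rho=\rho^{-1}\sup_{p,q\in K_\rho}|p^\top Gq|$. Chevet's inequality (Vershynin, 2018, Theorem 8.7.1) bounds the expected supremum by a constant times the radius of $K_\rho$ times $\mathbb E\sup_{p\in K_\rho}|\langle g,p\rangle|$, where $g$ is standard Gaussian. Hence
$$\mathbb EZ_\rho\le C\,\mathbb E\|g\|_\infty\le C\sqrt\ell .$$
The supremum in (a), with $G$ in place of $X$, is at most $2\max_\rho Z_\rho$ over the $O(\ell)$ dyadic values $\rho\in[n^{-1/2},1]$. Each $Z_\rho$ is 1-Lipschitz in $G$. Gaussian concentration then gives $\mathbb E\max_\rho Z_\rho\le C\sqrt\ell$. □

### B.4 Simulating the Labels Cell by Cell

Define the *code* of a number $x$ to be $\bot$ if $x<\tau$, and $\min(\lfloor n^{10}x\rfloor,n^{11})$ otherwise. For each training instance $t$, reveal the following.

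1. For every cell $c$, reveal whether $A_c(w_t)+B_c(w_t)\ge2\tau$. If so, call $c$ *flagged*.
2. In every column containing a flagged cell, reveal the codes of all entries of $A(w_t)$. In every row containing a flagged cell, reveal the codes of all entries of $B(w_t)$.

The *transcript* consists of these answers and $w_1,\dots,w_N$. An answer is *positive* if it is a flag or a code other than $\bot$.

**Lemma B.4.** *Assume G1–G3 and $N\le n^2k/\ell^7$.*

(a) *Except with probability $O(n^{-3})$, a fixed function of the transcript returns all the lists $\Lambda(w_t)$.*

(b) *After either round, the conditional law of $\Theta$ is a product of standard Gaussians restricted to convex sets, one per cell. Each set is determined by the parameters, the questions put to that cell, and its answers.*

(c) *Let $P_c$ be the set for cell $c$ after round two. Except with probability $O(n^{-8})$, all cells satisfy $-\log\gamma(P_c)\le Ck/\ell^{3/2}$.*

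*Proof.* (a). Suppose that in instance $t$ every line has maximum in $[\tau,n)$, and no two entries of a line are within $n^{-10}$ of each other. Then every pure equilibrium is flagged. The codes determine which flagged cells are equilibria, and they give the rounded payoffs.

There are at most $n^3$ pairs of entries sharing a line. When $|z|^2\ge1/2$, each pair is that close with probability $O(n^{-10})$. By Lemma B.1, the supposition therefore fails with probability $O(n^{-7})$ per instance. Since $N\le n^4$, the claim follows.

(b). Fix the parameters and a possible sequence of answers. Its first round determines which questions are asked in the second. The sequence occurs exactly when each $\theta_c$ satisfies the constraints given by its own answers. Each constraint confines a linear form in $\theta_c$ to an interval. The event is therefore a product of convex sets, and the prior is a product measure.

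(c). Let $Y_c$ count the positive answers of cell $c$, and condition on a regular $\Theta$. By Lemma B.1(c), the cell is flagged in a given instance with probability at most $Ce^{-\tau^2}\le C\ell^3/n^2$.

If $c$ is not flagged, a positive $A$-code requires another cell $c'$ in its column with $A_c+A_{c'}+B_{c'}\ge3\tau$. This has probability at most
$$Cne^{-3\tau^2/2}\le C\ell^{9/2}/n^2 .$$
The same bound holds for $B$-codes.

The instances are independent given $\Theta$, and each contributes at most three positive answers. Chernoff's inequality gives $Y_c\le y$ except with probability $O(n^{-10})$, where
$$y=\big\lceil C(N\ell^{9/2}/n^2+\ell)\big\rceil=O(k/\ell^{5/2}).$$

Now fix the parameters and all cells other than $c$. The answers of $c$ partition $\mathbb R^{2k+2}$, and the part containing $\theta_c$ is $P_c$. A part is determined by the positions and values of its positive answers. At most
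$$(1+3Nn^{11})^y\le n^{16y}$$
parts therefore have $Y_c\le y$. Among these, the parts of measure below $n^{-16y-10}$ have total measure at most $n^{-10}$.

Thus $-\log\gamma(P_c)\le(16y+10)\ell=O(k/\ell^{3/2})$, except with probability $O(n^{-10})$. A union bound over the cells finishes the proof. □

### B.5 Coupling to an Independent Family

**Lemma B.5.** *Under the assumptions of Lemma B.4, there is a standard Gaussian $\Theta'$, independent of the transcript, with the following properties. The pairs $(\theta_c,\theta'_c)$ are independent given the transcript. The test parameter is independent of $(\Theta,\Theta')$ and the transcript. Finally,*
$$\mathbb E\|A(w)-A'(w)\|_{\max}+\mathbb E\|B(w)-B'(w)\|_{\max}\le C\ell^{-1/4}.$$

*Proof.* Given the transcript, couple each $\theta_c$ optimally to a standard Gaussian $\theta'_c$, independently across cells and without using $w$. This is possible by Lemma B.4(b). The conditional law of $\Theta'$ is always standard Gaussian, so $\Theta'$ is independent of the transcript.

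Condition on a transcript satisfying Lemma B.4(c), and put $m=\lceil\ell\rceil$. By Lemmas B.1(a) and B.2(b), each entry of $A-A'$ and $B-B'$ has conditional $L^m$ norm at most
$$C\sqrt{\ell/k}\,\Big(\sqrt{k/\ell^{3/2}}+\sqrt\ell\Big)\le C\ell^{-1/4}.$$
Taking the maximum over $n^2$ entries costs a factor $n^{2/m}\le e^2$.

The remaining transcripts have probability $O(n^{-8})$. Every entry of the four payoff matrices has second moment one. By Cauchy–Schwarz, these transcripts contribute $O(n^{-4}\cdot n)$ to the expectation. □
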